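\documentclass{article}

\usepackage[margin=1.0in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exact SHAP Values for Trees: From One Swap to the Whole Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\bf One sentence summary:} Swapping two features in a random ordering shows that the Shapley values of a leaf can be built one feature at a time, by rescaling them and then correcting their sum.

\begin{abstract}
\noindent
Lundberg et al.\ showed that the SHAP values of $T$ trees, each with at most $L$ leaves and depth at most $D$, can be computed exactly in $O(TLD^2)$ time. Existing proofs encode the feature subsets in a table or a polynomial, remove each feature from it in turn, and apply the Shapley weights by a weighted sum or an integral. We give a proof with none of these steps. It rests on one identity, obtained by swapping two features in an ordering, which lets us update the Shapley values directly. The same identity also gives 1) the later $O(TLD)$ bound, 2) the bounds for SHAP interaction values, and 3) the $O(TRL)$ bound for $R$ background samples. The argument is self-contained and starts from the definition of the Shapley value.
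\end{abstract}

\section{Introduction}

SHAP values explain a prediction by averaging the effect of each feature over all orderings of the $M$ input features. The main result of Lundberg et al.\ \cite{lundberg}, Tree SHAP, is that for tree ensembles these averages can be computed exactly in $O(TLD^2)$ time and $O(D^2+M)$ memory.\footnote{The two numbered theorems of \cite{lundberg} are separate from this result, and we use neither. The first quotes the axiomatic characterization of Shapley values from earlier work; it needs a symmetry axiom besides the three properties listed there \cite{many}. The second concerns a limit of the Saabas heuristic.} They analyzed the running time of their algorithm, and supported its correctness with an informal argument and comparisons against brute force.

We know of three kinds of complete proof: 1) dynamic programming over subset sizes \cite{yang,karczmarz}; 2) arithmetic with generating polynomials \cite{yu,guha}; and 3) integration of Owen's multilinear extension \cite{owen,li,wettenstein,mohammadi}. Each treats a leaf as a game whose payoff is a product over features. Each then builds an auxiliary object for that game and shows how to extract the Shapley values from it (\ref{sec:previous}).

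Here we show that the auxiliary object can be dispensed with. The Shapley values of a product with $n$ factors already hold the information needed to pass to $n+1$ factors. This has three consequences:

\begin{enumerate}[leftmargin=*]
\item {\it Correctness follows from one short lemma.} We never count subsets or write down a Shapley weight (Section~\ref{sec:update}).
\item {\it The algorithm needs one update rule.} It rescales a vector and adds a constant to it. To reach $O(TLD^2)$ time, no update ever has to be undone (Section~\ref{sec:compare}).
\item {\it The related bounds follow from the same lemma.} These include the $O(TLD)$ bound of \cite{karczmarz,yu} and the other two exact algorithms of \cite{lundberg} (Section~\ref{sec:more}).
\end{enumerate}

All of these bounds are known, and our contribution is the proof. The definitions and the theorem are in \ref{sec:setup}. The whole proof of the main theorem is in \ref{sec:proof}.

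\section{Results}

\subsection{Adding a feature only rescales and shifts the Shapley values of a leaf}
\label{sec:update}

The weight of a leaf is a product in which feature $k$ supplies a factor $o_k$ when it is observed and $z_k$ when it is not. Write $\phi_i(N)$ for the Shapley value of $i$ when the product runs over the features in $N$. For $i\in N$ and a new feature $j$, we prove that
\begin{equation}
\label{eq:swap}
\phi_i(N\cup j)-\phi_j(N\cup j)=c_{ij}\,\phi_i(N),
\qquad\text{where}\quad
c_{ij}=\frac{o_iz_j-z_io_j}{o_i-z_i}.
\end{equation}
(Features with $o_k=z_k$ supply a constant factor and are set aside.) The old values therefore determine the new ones up to a common constant. That constant is fixed by local accuracy, which says that the new values sum to $\prod_k o_k-\prod_k z_k$. An update takes $O(D)$ time and a leaf needs at most $D$ updates, which gives $O(TLD^2)$ time in all. Table~\ref{tab:example} shows a complete run on one leaf.

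\begin{table}[H]
\centering
\begin{tabular}{cllccl}
\toprule
New $(o_j,z_j)$ & Multipliers $c_{ij}$ & Rescale, append $0$ & Required sum & Shift & Shapley values\\
\midrule
$(1,\,1/2)$ & none & $(0)$ & $1/2$ & $1/2$ & $(1/2)$\\
$(1,\,3/4)$ & $1/2$ & $(1/4,\,0)$ & $5/8$ & $3/16$ & $(7/16,\,3/16)$\\
$(0,\,1/2)$ & $1,\ 2$ & $(7/16,\,3/8,\,0)$ & $-3/16$ & $-1/3$ & $(5/48,\,1/24,\,-1/3)$\\
\bottomrule
\end{tabular}
\caption{{\bf The Shapley values of a leaf with three features, built one feature at a time.}}
\label{tab:example}
\end{table}

\subsection{One identity replaces the weights, the polynomial and the integral}
\label{sec:compare}

The simplest earlier proof that we know is the integral one \cite{li,wettenstein,mohammadi}. After the reduction to leaves, which we share, it takes four steps:
\begin{enumerate}[leftmargin=*]
\item Write the Shapley weights as Beta integrals, or invoke Owen's formula.
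\item Factor the sum over subsets to get $\phi_i(N)=(o_i-z_i)\int_0^1\prod_{k\in N\setminus i}\big((1-t)z_k+to_k\big)\,dt$.
\item Integrate exactly, using the Gauss--Legendre theorem and its nodes and weights. (One could instead expand the polynomial and integrate term by term.)
\item Share work among the $|N|$ integrands, by dividing one factor out of the full product or by using prefix and suffix products. Without this step a leaf costs $O(D^3)$.
\end{enumerate}
Equation~\ref{eq:swap} and a telescoping sum replace all four. The equation is proved one ordering at a time, by a cancellation with two cases. There is no extraction step, because the vector being updated is itself the answer.

\subsection{The same identity gives the faster algorithm, interaction values and Independent Tree SHAP}
\label{sec:more}

Read backwards, Equation~\ref{eq:swap} removes a feature. We can then carry the Shapley values along a traversal of the tree at a cost of $O(D)$ per edge, or $O(TLD)$ in total (\ref{sec:linear}). Earlier proofs of this bound sum auxiliary objects over subtrees and correct for repeated features. We need neither step.

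Removing each feature of a leaf in turn gives all SHAP interaction values in $O(TLD^2)$ time (\ref{sec:interactions}). This is within the $O(TMLD^2)$ bound of \cite{lundberg} and matches \cite{wettenstein}. When unobserved features are filled in from one of $R$ background samples, the vector has at most two distinct entries. An update then takes constant time, which gives the $O(TRL)$ bound of \cite{lundberg} (\ref{sec:independent}).

\section{Discussion}

The tractability of SHAP values for trees comes down to three facts. A leaf is a product, swapping two features preserves a uniformly random ordering, and the credits in an ordering telescope.

Our algorithm returns the same values as Tree SHAP within the same bounds, but it is a different algorithm, so we do not verify the pseudocode printed in \cite{lundberg}. As in that paper, the bounds count operations in exact arithmetic. We report no experiments and make no claim about floating-point accuracy. In particular, the optional removal step divides by $c_{ij}$, which can be small.

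\section*{\hfil Methods \hfil}
\setcounter{section}{0}
\renewcommand*{\thesection}{Methods~\arabic{section}}
\renewcommand*{\thesubsection}{Methods~\arabic{section}.\arabic{subsection}}

\section{Previous proofs and related ideas}
\label{sec:previous}

The reduction to leaves and the quantities $o_k,z_k$ underlie the algorithm of \cite{lundberg}, and the reduction is explicit in \cite{karczmarz,yu}. Yang \cite{yang} and Karczmarz et al.\ \cite{karczmarz} derive Tree SHAP from weighted sums over subsets of each size. Yu et al.\ \cite{yu} encode these sums in a polynomial and remove features by polynomial division. Guha \cite{guha} avoids the division by recursive bisection, and obtains $O(D+M)$ memory both for that method and for quadrature. The quadrature method is due to Li et al.\ \cite{li}, Wettenstein et al.\ \cite{wettenstein} and Mohammadi et al.\ \cite{mohammadi}. Laberge and Pequignot \cite{laberge} proved the correctness of Independent Tree SHAP.

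Recovering Shapley values from their differences and their sum is a classical idea \cite{myerson,hart}, although the classical recursion visits exponentially many subgames. The cancellation in our lemma is the ordering form of a known formula for $\phi_i-\phi_j$ in an arbitrary game \cite[Lemma~1]{jia}. Jia et al.\ \cite{knn} used such differences to obtain an exact recursion for nearest neighbor models.

For product games \cite{dehez}, the closest work that we know is by Wei and Wei \cite{wei}, who compute the Shapley vector in quadratic time by propagating from one anchor value to the others. We have seen only part of that paper, and we claim no priority for the difference identity itself. What we use is that the difference is a multiple of a Shapley value of the product with one factor fewer, so that the recursion closes along a single chain of games. We have not seen Tree SHAP derived in this way.

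\section{SHAP values for trees}
\label{sec:setup}

A {\it game} on a finite set $N$ is a function $g:2^N\to\mathbb{R}$. In an ordering of $N$, the {\it credit} of $i$ is $g(P\cup i)-g(P)$, where $P$ is the set of features before $i$. The {\it Shapley value} $\phi_i(g)$ is the mean credit of $i$ in a uniformly random ordering \cite{shapley}. It is linear in $g$, and it has two other immediate properties.

\begin{property}[Local accuracy]
\label{prop:sum}
$\sum_{i\in N}\phi_i(g)=g(N)-g(\emptyset)$.
\end{property}

\begin{property}[Unused features]
\label{prop:unused}
If $g(S)=h(S\cap N')$ for a game $h$ on $N'\subseteq N$, then $\phi_i(g)=\phi_i(h)$ for $i\in N'$, and $\phi_i(g)=0$ otherwise.
\end{property}

\noindent The first holds because the credits in each ordering telescope. The second holds because features outside $N'$ get no credit, and a uniform ordering of $N$ induces a uniform ordering of $N'$.

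Fix an input $x$ and a binary decision tree. Each leaf $u$ has a value $v_u$. Each internal node $u$ tests one feature $d_u$ to choose between its children $a_u$ and $b_u$. A feature may be tested many times on a path. Each node has a cover $r_u$, which is nonzero at internal nodes. For a set $S$ of observed features, let
\begin{equation}
\label{eq:G}
G(u)=
\begin{cases}
v_u & \text{if $u$ is a leaf,}\\
G(\text{the child of $u$ chosen by $x$}) & \text{if } d_u\in S,\\
\big(r_{a_u}G(a_u)+r_{b_u}G(b_u)\big)/r_u & \text{if } d_u\notin S.
\end{cases}
\end{equation}
This is Algorithm~1 of \cite{lundberg}. Let $f_x(S)$ be the sum of $G(\text{root})$ over the trees of the ensemble. The {\it SHAP values} of $x$ are the numbers $\phi_i(f_x)$.

Arithmetic operations and comparisons have unit cost, and the model is read-only input. As in \cite{lundberg}, time bounds omit the one-time initialization of arrays indexed by features. This takes $O(M)$ time, or $O(M^2)$ for the interaction matrix.

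\begin{theorem}[Tree SHAP]
\label{thm:main}
For any input $x$ with $M$ features and any ensemble of $T$ trees, each with at most $L$ leaves and depth at most $D\ge1$, all the SHAP values $\phi_i(f_x)$ can be computed exactly in $O(TLD^2)$ time and $O(D+M)$ memory.
\end{theorem}

\section{Computing SHAP values in $O(TLD^2)$ time}
\label{sec:proof}

We prove Theorem~\ref{thm:main} by reducing to leaves, establishing Equation~\ref{eq:swap}, and applying it repeatedly.

\subsection{Each leaf is a product game}

Fix a node. For each feature $k$, consider the edges on the path from the root to this node that leave a test of $k$. Let $z_k$ be the product of their ratios $r_{\text{child}}/r_{\text{parent}}$. Let $o_k=1$ if $x$ chooses all of these edges, and $o_k=0$ otherwise. If there are no such edges, then $o_k=z_k=1$. Unrolling Equation~\ref{eq:G} gives
\begin{equation}
\label{eq:leaves}
f_x(S)=\sum_{\text{leaves }\ell}v_\ell\prod_{k\in S}o_k\prod_{k\notin S}z_k,
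\end{equation}
where each term uses the pairs $(o_k,z_k)$ of its own leaf.

Call a node {\it live} if none of its pairs is $(0,0)$. Only live leaves contribute to the sum. At a live node $u$, let $N_u=\{k:o_k\ne z_k\}$. This set has at most $D$ elements, and every other feature has the pair $(1,1)$. For $N\subseteq N_u$, define the {\it product game} on $N$ by
\[
g_N(S)=\prod_{k\in S}o_k\prod_{k\in N\setminus S}z_k,
\]
and write $\phi_i(N)=\phi_i(g_N)$. The term of a live leaf $\ell$ in Equation~\ref{eq:leaves} is $v_\ell\,g_{N_\ell}(S\cap N_\ell)$. By linearity and Property~\ref{prop:unused},
\begin{equation}
\label{eq:total}
\phi_i(f_x)=\sum_{\text{live leaves }\ell\,:\ i\in N_\ell}v_\ell\,\phi_i(N_\ell).
\end{equation}

\subsection{Swapping two features}

\begin{lemma}
\label{lem:swap}
If $N\cup j\subseteq N_u$, $i\in N$ and $j\notin N$, then
\[
\phi_i(N\cup j)-\phi_j(N\cup j)=c_{ij}\,\phi_i(N),
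\qquad\text{where}\quad c_{ij}=\frac{o_iz_j-z_io_j}{o_i-z_i}.
\]
\end{lemma}

\begin{proof}
Take an ordering $\pi$ of $N\cup j$. Let $\pi'$ be $\pi$ with $i$ and $j$ swapped, and let $\pi''$ be $\pi$ with $j$ deleted. Let $S$ be the set of features before $i$ in $\pi''$, and put $w=g_{N\setminus i}(S)$. In the game $g=g_{N\cup j}$, the credit of $i$ in $\pi$ minus the credit of $j$ in $\pi'$ is
\begin{align*}
&[g(S\cup i)-g(S)]-[g(S\cup j)-g(S)] &&\text{if $i$ precedes $j$ in $\pi$,}\\
&[g(S\cup\{i,j\})-g(S\cup j)]-[g(S\cup\{i,j\})-g(S\cup i)] &&\text{otherwise.}
\end{align*}
Both expressions equal $g(S\cup i)-g(S\cup j)=(o_iz_j-z_io_j)\,w$. This is $c_{ij}$ times $(o_i-z_i)\,w$, the credit of $i$ in $\pi''$ for the game $g_N$. When $\pi$ is uniformly random, so are $\pi'$ and $\pi''$. Taking means proves the lemma.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{SHAP values by rescaling and shifting \label{alg:main}}
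\begin{algorithmic}[1]
\Procedure{Add}{$j$} \Comment{Preserves $\psi_i=\phi_i(N)$ for all $i\in N$}
  \State $\psi_i\gets c_{ij}\,\psi_i$ for all $i\in N$ \Comment{Rescale}
  \State $\psi_j\gets0$; \ $N\gets N\cup j$
  \State $s\gets\big(\prod_{k\in N}o_k-\prod_{k\in N}z_k-\sum_{k\in N}\psi_k\big)/|N|$
  \State $\psi_i\gets\psi_i+s$ for all $i\in N$ \Comment{Shift}
\EndProcedure
\State $\mathit{out}\gets$ array of $M$ zeros
\For{each live leaf $\ell$ of each tree}
  \State $N\gets\emptyset$; \ call \Call{Add}{$j$} for each $j\in N_\ell$, in any order
  \State $\mathit{out}_i\gets \mathit{out}_i+v_\ell\,\psi_i$ for all $i\in N_\ell$
\EndFor
\State \Return $\mathit{out}$
\end{algorithmic}
\end{algorithm}

\noindent{\bf Correctness:} Suppose that $\psi_i=\phi_i(N)$ for all $i\in N$ when \textsc{Add} is called. This holds trivially for $N=\emptyset$. By Lemma~\ref{lem:swap}, after line~3 we have $\psi_i=\phi_i(N)-\phi_j(N)$ for every $i$ in the enlarged set $N$. Summing over $i$ and using Property~\ref{prop:sum} gives $s=\phi_j(N)$. Line~5 therefore restores $\psi_i=\phi_i(N)$. By Equation~\ref{eq:total}, the algorithm returns the SHAP values.

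\medskip
\noindent{\bf Complexity analysis:} Visit the leaves depth first, keeping the current path on a stack. At a leaf, grouping the edges of the path by feature gives the pairs $(o_k,z_k)$ in $O(D^2)$ time. There follow at most $D$ calls to \textsc{Add}, each taking $O(D)$ time. The total time is $O(TLD^2)$. The path, its pairs and $\psi$ take $O(D)$ memory, and the output takes $O(M)$. This proves Theorem~\ref{thm:main}. $\square$

\section{Further algorithms from the same lemma}

Theorem~\ref{thm:main} does not depend on this section.

\subsection{Computing SHAP values in $O(TLD)$ time}
\label{sec:linear}

We first describe a procedure \textsc{Remove}$(j)$ that recovers the values for $N$ from those for $N\cup j$. For each $i\in N$ with $c_{ij}\neq0$, Lemma~\ref{lem:swap} gives
\[
\phi_i(N)=\big(\phi_i(N\cup j)-\phi_j(N\cup j)\big)/c_{ij}.
\]
The pairs of the remaining features, if there are any, are all multiples of the nonzero pair $(o_j,z_j)$. Any two such features $i,k$ therefore have $c_{ik}=0$. Lemma~\ref{lem:swap}, applied to the set $N\setminus k$ and the new feature $k$, gives $\phi_i(N)=\phi_k(N)$. So the remaining features share one value, and Property~\ref{prop:sum} determines it.

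Now traverse the live nodes of each tree depth first. This reaches every live leaf, since a pair $(0,0)$ persists in all descendants. At the current node $u$, maintain $N=N_u$, its pairs and its Shapley values, starting from $N=\emptyset$ at the root. Crossing an edge in either direction changes only the pair of the tested feature $j$. To cross it, call \textsc{Remove}$(j)$ if $j\in N$, change the pair, and call \textsc{Add}$(j)$ if now $o_j\ne z_j$. The old pair is saved on the way down for use on the way up. At each leaf, execute line~9 of Algorithm~\ref{alg:main}.

\medskip
\noindent{\bf Complexity analysis:} A tree has $O(L)$ edge crossings and leaves, and each takes $O(D)$ time. The stack holds one pair per level. This gives $O(TLD)$ time and $O(D+M)$ memory. $\square$

\subsection{Computing SHAP interaction values in $O(TLD^2)$ time}
\label{sec:interactions}

For $i\ne j$, the SHAP interaction value $\Phi_{i,j}$ of \cite{lundberg} is half the Shapley value of $i$ in the game $S\mapsto f_x(S\cup j)-f_x(S)$ on the features other than $j$. By Equation~\ref{eq:leaves}, a live leaf $\ell$ contributes $v_\ell(o_j-z_j)\,g_{N_\ell\setminus j}(S\cap N_\ell)$ to this game if $j\in N_\ell$, and nothing otherwise. By linearity and Property~\ref{prop:unused},
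\[
\Phi_{i,j}=\frac12\sum_{\text{live leaves }\ell\,:\ i,j\in N_\ell}v_\ell\,(o_j-z_j)\,\phi_i(N_\ell\setminus j).
\]
The main effects $\Phi_{i,i}=\phi_i(f_x)-\sum_{j\ne i}\Phi_{i,j}$ can also be accumulated leaf by leaf.

\medskip
\noindent{\bf Complexity analysis:} At each live leaf, build $\psi$ as in Algorithm~\ref{alg:main}. Then, for each $j\in N_\ell$, apply \textsc{Remove}$(j)$ to a copy. This takes $O(D^2)$ time per leaf and $O(TLD^2)$ in total. $\square$

\subsection{Independent Tree SHAP in $O(TRL)$ time}
\label{sec:independent}

Here the payoff of $S$ is the model's output on the input that agrees with $x$ on $S$ and with $y$ elsewhere, averaged over $R$ background samples $y$. By linearity it suffices to treat one tree and one $y$. Define $z_k\in\{0,1\}$ from $y$ in the same way as $o_k$ is defined from $x$. The mixed input reaches a leaf exactly when $\prod_{k\in S}o_k\prod_{k\notin S}z_k=1$. So Equations~\ref{eq:leaves} and~\ref{eq:total} hold for this game too.

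At a live node $u$, each feature of $N_u$ has one of two {\it types}, the pair $(1,0)$ or the pair $(0,1)$. By Lemma~\ref{lem:swap}, features of the same type have the same Shapley value. We therefore store one count and one value per type, with value $0$ for an absent type. The counts determine the two products in line~4, so \textsc{Add} takes constant time.

Traverse the live nodes depth first, passing these four numbers down. Keep the pairs in an array indexed by features, and restore each changed entry on return. Along a path, $o_k$ and $z_k$ can only fall from $1$ to $0$. Hence a feature that enters $N_u$ keeps its type at all live descendants, and \textsc{Add} is the only update needed.

We collect the contributions as in \cite{lundberg}. For each type, a recursive call returns the sum, over the live leaves $\ell$ of its subtree, of $v_\ell$ times the value of that type at $\ell$. At an edge where $k$ enters, add the returned sum for the type of $k$ to $\mathit{out}_k$. If $k\in N_\ell$, then exactly one such edge lies above $\ell$. Each term of Equation~\ref{eq:total} is thus counted once.

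\medskip
\noindent{\bf Complexity analysis:} Each node takes constant time. Over $T$ trees and $R$ samples, the total is $O(TRL)$. $\square$

\end{document}
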